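# Minimizing total causal strength

Claude

*Autonomous unpublished manuscript*

**Abstract.** Janzing, Balduzzi, Grosse-Wentrup and Schölkopf measure the strength of an arrow in a causal DAG by the relative entropy between the distributions before and after cutting it. They noticed that error correction can reduce this strength to zero. We ask how far that can be pushed. Among all causal models that generate a given distribution, hidden variables allowed, how small can the sum of the arrow strengths be?

The answer is Han's dual total correlation, up to an additive term that does not depend on the alphabets. No model gets below it. Every model with $m$ arrows has a refinement that exceeds it by at most $\log(m+1)+3$ nats and responds identically to all interventions on the original variables. The logarithm is necessary, with leading constant one: for some strictly positive distributions, every generating model has an excess of at least $\log m-O(\log\log m)$.

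For time series, the same construction turns causal strength into transfer entropy. For arrows cut at random, it identifies the neural complexity of Tononi, Sporns and Edelman with a least expected damage, again up to a logarithmic term.

## 1. Introduction

A causal directed acyclic graph (DAG) tells us which variables act on which, and a measure of causal strength should tell us how much. Janzing, Balduzzi, Grosse-Wentrup and Schölkopf [9] proposed to treat each arrow as a wire and to judge it by the damage done when the wire is cut.

We recall their setting. All variables in this paper take finitely many values, and logarithms are natural. A *causal model* $\mathcal M$ consists of a DAG on $\mathbf X=(X_1,\dots,X_n)$, numbered in a causal order, and of conditionals $P(x_j|pa_j)$. The conditionals are specified for all values of the parents $PA_j$, including values of probability zero. Their product is the joint distribution $P$. We write $[n]=\{1,\dots,n\}$ and use $X_A$, $X_{<j}$ and $X_{-j}$ for the usual subvectors.

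To cut a set $S$ of arrows, one feeds each open end with an independent sample from the marginal of its source. The conditional of $X_j$ becomes

$$
P_S(x_j|pa_j^{\bar S})=\sum_{pa_j^S}P(x_j|pa_j^{\bar S},pa_j^S)\prod_{i:\,(i\to j)\in S}P(x_i),
$$

where $pa_j^S$ and $pa_j^{\bar S}$ are the values of the cut and the uncut parents. With $P_S$ the product of these conditionals, the *causal strength* of $S$ is

$$
\mathfrak C_S=D(P\|P_S)=\sum_j \mathbb E\log\frac{P(X_j|PA_j)}{P_S(X_j|PA_j^{\bar S})}. \tag{1}
$$

Two examples in [9] show that this quantity depends heavily on how a system is wired. One bit copied to $n$ receivers produces $n$ arrows of one bit each (their Example 6). A majority decoder that reads several copies of a bit has only arrows of strength zero (their Example 4).

Suppose, then, that an engineer must build a system with a prescribed behavior and may use any amount of redundancy. How much of the causal strength can she hide, and how much must remain visible on single arrows? We determine the amount that must remain, up to an additive error whose worst case we also determine to leading order.

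### 1.1. Related work

*Lower bounds on causal strength*: Postulate P3 of [9] bounds the strength of one arrow from below by a conditional mutual information. Chaves et al. [7] combine it with entropy inequalities to bound arrows in given DAGs with latent nodes. Steudel and Ay [13] draw conclusions about common ancestors that hold in every DAG containing the observed variables. We minimize over all DAGs, and our main concern is to show how closely the lower bound can be attained.

*Dual total correlation*: This quantity is due to Han [8]. The chain rule manipulations in Section 3 are of a standard kind; see Austin [1]. The result closest in form to ours is that of Li and El Gamal [10]. They compare the dual total correlation with the least entropy of a common cause. The gap is $O(n^2)$ for log-concave densities, but it is unbounded in general, already for two variables. For total causal strength, the gap is $O(\log n)$ for every distribution.

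*Degenerate systems and abstraction*: Wang and Wang [16] show that causal strength is a discontinuous function of the joint distribution near distributions with impossible parent configurations. Our construction creates such configurations deliberately. The original model is an abstraction of the new one, in the spirit of [4, 11].

*Fault tolerance*: We borrow majority voting from von Neumann [15]. The idea that a short tag can expose tampering with a long message comes from authentication theory [17].

*Neural complexity*: This entropy functional was introduced in [14]. Its representation through random subsets is studied by Buzzi and Zambotti [5]. We relate it to the cutting of arrows.

## 2. Explanations and their total strength

**Definition 1 (Total strength).** The total strength of a causal model is the sum of the strengths of its single arrows,

$$
\mathfrak T(\mathcal M)=\sum_{i\to j}\mathfrak C_{i\to j}.
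$$

The variables we record may be only part of a system. There can be further nodes, and a recorded node can have a finer state than the one we see.

**Definition 2 (Explanation).** An *explanation* of a distribution $P(X_1,\dots,X_n)$ is a causal model on finitely many variables $\mathbf V=(V_k)$, together with distinct nodes $V_{\iota(1)},\dots,V_{\iota(n)}$ and functions $f_i$, such that the variables $X_i=f_i(V_{\iota(i)})$ have joint distribution $P$. We call $V_{\iota(i)}$ the *carrier* of $X_i$. The explanation is *plain* if $V_{\iota(i)}=X_i$ for all $i$.

An explanation may use any causal order. If the causal model is already known, we can ask for more.

**Definition 3 (Implementation).** An *implementation* of $\mathcal M$ is an explanation of its distribution with carriers of the form $(X_i,T_i)$ and the following property. For every $A\subseteq[n]$ and every $x_A$, overwriting the components $X_A$ by $x_A$ as they are generated gives $\mathbf X$ the distribution $P(\cdot\,|do(x_A))$ of $\mathcal M$.

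Let $K(P)$ be the infimum of the total strength over all explanations of $P$, and let $K(\mathcal M)$ be the infimum over all implementations of $\mathcal M$. The *dual total correlation* of $P$ is

$$
\mathrm{DTC}(P)=\mathrm{DTC}(\mathbf X)=H(\mathbf X)-\sum_{i=1}^nH(X_i|X_{-i}).
$$

**Theorem 1 (Least total strength).**

(a) *If $\mathcal M$ has $m$ arrows and distribution $P$, then*

$$
\mathrm{DTC}(P)\le K(P)\le K(\mathcal M)\le \mathrm{DTC}(P)+\log(m+1)+3 .
$$

(b) *For every sufficiently large $m$ there is a model with at most $m$ arrows, in-degrees at most two and a strictly positive distribution $P$ such that*

$$
K(P)\ge \mathrm{DTC}(P)+\log m-22\log\log m .
$$

Part (a) is proved in Sections 3 and 4.1, and part (b) in the Appendix.

The theorem shows that the least total strength is almost independent of the causal structure. Reproducing every intervention costs at most $\log(m+1)+3$ more than reproducing the observations alone.

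It also gives an exact formula for repeated systems. If each variable is replaced by the tuple of its values in $r$ independent runs, then $m$ is unchanged and the dual total correlation is multiplied by $r$. Hence

$$
\lim_{r\to\infty}\frac1rK(P^{\otimes r})=\mathrm{DTC}(P). \tag{2}
$$

## 3. Strength that cannot be hidden

Adding an arrow that its target ignores changes no causal strength, and the new arrow has strength zero. We may therefore assume that every DAG is complete.

Given $S$, let $A_j$ be the set of all $i<j$ with $(i\to j)\notin S$. Inserting $P(X_j|X_{A_j})$ into the fraction in (1) gives

$$
\mathfrak C_S=\sum_j I(X_j;X_{<j}|X_{A_j})+\sum_jD\big[P(X_j|X_{A_j})\,\big\|\,P_S(X_j|X_{A_j})\big], \tag{3}
$$

where the divergences are averaged over $X_{A_j}\sim P$. This is Theorem 2 of [9] for the completed DAG. For a single arrow we write (3) as

$$
\mathfrak C_{i\to j}=I_{ij}+\delta_{ij},\qquad I_{ij}=I(X_i;X_j|X_{[j-1]\setminus i}). \tag{4}
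$$

Here $\delta_{ij}\ge0$ is the relative entropy between the distributions of $X_{[j]\setminus i}$ before and after the cut.

Two applications of the chain rule give

$$
\mathrm{DTC}(\mathbf X)=\sum_iI(X_i;X_{>i}|X_{<i})=\sum_{i<j}I_{ij}. \tag{5}
$$

This holds for every ordering of the variables. It also holds with all terms conditioned on a further variable, which defines the conditional dual total correlation and shows that it is nonnegative.

**Theorem 2 (Decomposition of total strength).** *Every explanation $\mathcal N$ of $P$ satisfies*

$$
\mathfrak T(\mathcal N)=\mathrm{DTC}(P)+\mathrm{DTC}(\mathbf V|\mathbf X)+\sum_{i=1}^n\lambda_i+\sum_{k<l}\delta_{kl}, \tag{6}
$$

*where $\lambda_i=I(X_i;V_{-\iota(i)}|X_{-i})$ and the $\delta_{kl}$ are the terms in (4) for $\mathcal N$. In particular, $K(P)\ge\mathrm{DTC}(P)$.*

*Proof.* By (4) and (5), $\mathfrak T(\mathcal N)=\mathrm{DTC}(\mathbf V)+\sum\delta_{kl}$. We expand the first term, starting from $H(\mathbf V)=H(\mathbf X)+H(\mathbf V|\mathbf X)$.

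If $V_k$ is not a carrier, then $V_{-k}$ determines $\mathbf X$, so $H(V_k|V_{-k})=H(V_k|V_{-k},\mathbf X)$. If $k=\iota(i)$, then $V_{-k}$ determines $X_{-i}$, so

$$
\begin{aligned}
H(V_k|V_{-k})&=H(X_i|V_{-k})+H(V_k|V_{-k},\mathbf X)\\
&=H(X_i|X_{-i})-\lambda_i+H(V_k|V_{-k},\mathbf X).
\end{aligned}
$$

Subtracting these terms from $H(\mathbf V)$ gives (6). ∎

Equation (6) describes a trade-off. Hidden structure can reduce the terms $\delta_{kl}$, but it is charged for through $\mathrm{DTC}(\mathbf V|\mathbf X)$ and the $\lambda_i$.

## 4. Hiding the remaining strength

### 4.1. Tagged models

The term $\delta_{ij}$ arises because the target treats a false input as genuine. A target that knew which wire had been cut could disregard it and use the conditional distribution given its other inputs. One random tag, shared by the whole network, is enough to provide this knowledge with high probability.

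For $A\subseteq[j-1]$, let $P(x_j|x_A)$ denote the causal conditional if $A$ contains all parents of $X_j$ in $\mathcal M$. Otherwise let it denote the ordinary conditional, chosen arbitrarily where $P(x_A)=0$.

**Definition 4 (Tagged model).** The model $\mathcal M_L$ has the complete DAG on nodes $V_j=(X_j,T_j)$, with tags $T_j\in[L]$. The first node draws $X_1$ from $P(X_1)$ and, independently, a uniform tag $T_1=T$. Each later node $j$ proceeds as follows.

1. It adopts a most frequent value among the incoming tags as its own tag $t_j$, breaking ties uniformly at random.
2. It forms the set $A=\{i<j:t_i=t_j\}$ and draws $x_j$ from $P(x_j|x_A)$.

When no wire is cut, all tags equal $T$, whatever values the $X_i$ are set to. Every node then uses its original causal conditional. Thus $\mathcal M_L$ is an implementation of $\mathcal M$.

*Proof of the upper bound in Theorem 1(a).* The case $m=0$ is trivial. Otherwise take $L=m+1$. The arrow $1\to2$ has strength $I(V_1;V_2)=I_{12}+\log L$.

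Now cut $i\to j$ with $j\ge4$. With probability $1-1/L$, the substituted tag differs from $T$. It is then outvoted by the $j-2\ge2$ genuine tags. Hence, for all inputs of positive probability,

$$
P_{i\to j}(x_j,T\,|\,v_{[j-1]\setminus i})\ge\Big(1-\frac1L\Big)P(x_j|x_{[j-1]\setminus i}).
$$

By (1), the strength of the arrow is at most $I_{ij}+\log(1+1/m)\le I_{ij}+1/m$. If $i\to j$ is not an arrow of $\mathcal M$, then node $j$ keeps the tag $T$ and uses $P(x_j|pa_j)$ whether or not it notices the cut. The strength is then zero.

For $j=3$, a noticed cut produces a tie, which is resolved correctly with probability $1/2$. The same bounds therefore hold for the two arrows into this node, with $\log2$ added to each. Summing over all arrows and using (5), we obtain

$$
\mathfrak T(\mathcal M_L)\le\mathrm{DTC}(P)+\log(m+1)+1+2\log2 . \qquad ∎
$$

### 4.2. Plain explanations

One may prefer to leave the state spaces of the observed nodes untouched and to add only hidden nodes. Formula (2) survives this restriction, but the worst-case additive error becomes larger.

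**Theorem 3 (Hidden nodes only).**

(a) *Every model with $n$ nodes and $m$ arrows has a plain implementation of total strength at most*

$$
\mathrm{DTC}(P)+2n\log(2+2m/n)+n .
$$

(b) *There is a constant $c>0$ with the following property. For every $n$ divisible by $3$, some model with $n$ nodes and $n$ arrows has a strictly positive distribution $P$ all of whose plain explanations have total strength at least $\mathrm{DTC}(P)+cn$.*

Part (b) is proved in Appendix A.5.

*Proof of (a).* Let $d_i$ be the out-degree of $X_i$. Start from the partition of its alphabet into singletons, and keep merging two cells as long as their union has probability at most $1/(d_i+1)$. At the end, any two cells together have probability above $1/(d_i+1)$, so there are at most $2d_i+2$ cells. Let $h_i(x_i)$ be the cell of $x_i$.

Add two hidden children $C_i=C_i'=h_i(X_i)$ of each $X_i$. Node $X_j$ reads $X_i,C_i,C_i'$ for all $i<j$. It discards every $i$ with $c_i=c_i'\ne h_i(x_i)$ and draws $x_j$ from $P(x_j|x_A)$, where $A$ is the set of remaining indices. Nothing is discarded under interventions on $\mathbf X$, so this is an implementation.

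Each arrow into $C_i$ or $C_i'$ has strength at most $\log(2d_i+2)$. Arrows out of these nodes have strength zero. So have the arrows $X_i\to X_j$ that are absent from $\mathcal M$.

Cutting an arrow $X_i\to X_j$ of $\mathcal M$ gives a conditional that is at least

$$
a\,P(x_j|x_{[j-1]\setminus i})+b\,P(x_j|x_{<j}).
$$

Here $a$ is the probability that the substitute leaves the cell of $x_i$, and $b=P(x_i)$. The cell is a singleton or has probability at most $1/(d_i+1)$, so $a+b\ge d_i/(d_i+1)$. By convexity of relative entropy, the strength is at most $I_{ij}+\log(1+1/d_i)$.

By (5), the total strength exceeds $\mathrm{DTC}(P)$ by at most $\sum_i[2\log(2d_i+2)+1]$. Jensen's inequality completes the proof. ∎

### 4.3. Common causes and broadcasting

For some distributions there is no additive error at all. This follows from a different construction, which copies a variable at almost no cost once two copies exist.

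**Theorem 4 (A common cause is paid for once).** *If $X_1,\dots,X_n$ are conditionally independent given some variable $W$, then $K(P)\le H(W)$. If each $X_i$ is a function of $X_{-i}$, then $K(P)=\mathrm{DTC}(P)$.*

*Proof.* Let $p$ be the distribution of $W$, restricted to its support. After adjoining an independent variable of arbitrarily small entropy, we may assume that $W$ has at least three values. Start with a root $W_1=W$ and a copy $W_2$. This arrow has strength $H(W)$.

For each value $v$, pick two other values $a,b$ and put $c=p(v)(1-p(v))/2$. Define a symmetric function $\phi_v$ as follows. On the diagonal, $\phi_v(s,s)=\mathbf 1[s=v]$. Off the diagonal, $p(s)p(s')\phi_v(s,s')$ equals $c$ on the pairs $\{v,a\}$ and $\{v,b\}$, equals $-c$ on $\{a,b\}$, and vanishes elsewhere. Then

$$
\sum_{s'}p(s')\phi_v(s',s)=\phi_v(s,s)\qquad\text{for all }s .
$$

For small fixed $\eta>0$, consider a binary child of $W_1,W_2$ that equals $1$ with probability $1/2+\eta\phi_v(w_1,w_2)$. By the last display, both of its incoming arrows have strength zero. Yet its mean reveals whether $W=v$. Many such nodes for each $v$ yield an estimate $\hat W$ with arbitrarily small error probability.

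Let $W_3$ equal $W_1$ if $W_1=W_2$, and $\hat W$ otherwise. The arrows from the binary nodes to $W_3$ have strength zero. Those from $W_1$ and $W_2$ have strength at most $P(\hat W\ne W)\log(1/\min p)$ each.

Finally, let each $X_i$ recover $W$ by a majority vote on $W_1,W_2,W_3$ and draw from $P(X_i|W)$. These arrows have strength zero, which proves the first claim. For the second, take $W=\mathbf X$ and note that $\mathrm{DTC}(P)=H(\mathbf X)$. ∎

**Example 1 (Broadcasting).** A fair bit copied to $n\ge1$ receivers has total strength $n$ bits in the model of [9, Example 6]. By Theorem 4, its distribution has $K(P)$ equal to one bit for every $n$.

## 5. Cutting several arrows

The tagged model also brings the strengths of sets of arrows close to the first sum in (3).

**Lemma 5 (Sets of arrows in the tagged model).** *Let $\eta=\binom n2/L<1$. For a set $S$ of arrows of $\mathcal M_L$, let $k(S)$ be the number of its targets $j$ with $|A_j|\le1$. Then*

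$$
0\le\mathfrak C_S-\sum_jI(X_j;X_{<j}|X_{A_j})\le n\log\frac1{1-\eta}+k(S)\log L .
$$

*Proof.* The lower bound follows from (3), because $T$ is independent of $\mathbf X$. For the upper bound, by (1) it suffices to show that each target $j$ satisfies

$$
P_S(x_j,T\,|\,v_{A_j})\ge(1-\eta)P(x_j|x_{A_j}),
$$

with an extra factor $1/L$ on the right if $|A_j|\le1$.

With probability at least $1-\eta$, the substituted tags and $T$ are pairwise distinct. In that case the genuine inputs win the vote if $|A_j|\ge2$. If $|A_j|=1$, the genuine input wins with probability $1/(j-1)\ge1/L$.

If $A_j=\emptyset$, condition only on the substituted tags being pairwise distinct. The node then follows one substituted input. Its tag is uniform, and $x_j$ is independent of the tag with distribution $P(x_j)$. ∎

### 5.1. Time series

**Example 2 (Transfer entropy as a causal strength).** Consider two time series on a finite horizon without instantaneous effects, ordered as $Y_1,X_1,Y_2,X_2,\dots$. In the tagged model, let $S$ consist of all arrows from the past of $X$ into $Y_t$, where $t\ge3$. Then $k(S)=0$, and Lemma 5 gives

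$$
\lim_{L\to\infty}\mathfrak C_S=I(Y_t;X_{<t}|Y_{<t}),
$$

which is the transfer entropy [12].

In the copying example of Ay and Polani [3], transfer entropy is zero, while the causal strength is one bit [9, Section 5.2]. Both values are thus attained, the first in the limit, by systems that no intervention on $X$ and $Y$ can tell apart. The systems do react differently when a wire is cut. To choose between the two values, one has to know what else the wires carry.

### 5.2. Random cuts

Now cut each arrow independently with probability $\alpha\in[0,1)$, and write $\mathbb E_\alpha\mathfrak C_S$ for the expected damage. Let $A\subseteq[n]$ contain each index independently with probability $1-\alpha$, and put

$$
\Phi_\alpha(\mathbf X)=\frac{\mathbb E\,H(X_A)}{1-\alpha}-H(\mathbf X).
$$

**Theorem 6 (Least expected damage).** *Every explanation of $P$ satisfies $\mathbb E_\alpha\mathfrak C_S\ge\Phi_\alpha(\mathbf X)$. Every model with distribution $P$ has an implementation such that, for all $\alpha$ simultaneously,*

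$$
\mathbb E_\alpha\mathfrak C_S\le\Phi_\alpha(\mathbf X)+1+\frac{6\log n}{1-\alpha}.
$$

*Proof.* The chain rule gives $\mathbb E H(X_A)=(1-\alpha)\sum_j\mathbb E H(X_j|X_{A\cap[j-1]})$. Hence

$$
\Phi_\alpha(\mathbf X)=\sum_j\mathbb E\,I(X_j;X_{<j}|X_{A\cap[j-1]}). \tag{7}
$$

Applying (3) and (7) to an explanation gives $\mathbb E_\alpha\mathfrak C_S\ge\Phi_\alpha(\mathbf V)$.

Since $\Phi_\alpha$ is symmetric, any variable can be placed last in (7), where it occurs only in the last term. So $\Phi_\alpha$ cannot increase when a variable is deleted or replaced by a function of itself. Thus $\Phi_\alpha(\mathbf V)\ge\Phi_\alpha(\mathbf X)$.

For the upper bound, combine (7) with Lemma 5 for $L=n^3$. Then $\eta\le1/(2n)$, so $-n\log(1-\eta)\le1$. Moreover,

$$
\mathbb E_\alpha k(S)\le\sum_{r\ge0}\alpha^r+\sum_{r\ge1}r(1-\alpha)\alpha^{r-1}=\frac2{1-\alpha}. \qquad ∎
$$

**Remark 1 (Neural complexity).** Let $h_k$ be the average entropy of a $k$-element subset of the variables. The neural complexity of [14] is $\mathrm{TSE}(P)=\sum_{k=0}^n\big(h_k-\frac kn H(\mathbf X)\big)$. For uniform $\alpha$, the size of $A$ is uniform on $\{0,\dots,n\}$, so $\int_0^1(1-\alpha)\Phi_\alpha\,d\alpha=\mathrm{TSE}(P)/(n+1)$. Theorem 6 therefore gives

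$$
0\le\inf\int_0^1(1-\alpha)\,\mathbb E_\alpha\mathfrak C_S\,d\alpha-\frac{\mathrm{TSE}(P)}{n+1}\le6\log n+\frac12,
$$

where the infimum is over all explanations of $P$. In this sense, neural complexity measures the vulnerability to random cuts that no choice of wiring can remove.

## 6. Conclusions

Redundancy can hide all causal strength except the dual total correlation and the cost of detecting cuts. For a model with $m$ arrows, that cost is $(1+o(1))\log m$ in the worst case, however large the alphabets are. The same mechanism nearly minimizes the expected damage from random cuts.

Two finer questions remain open. We do not know whether a term of order $\log\log m$ is really present in Theorem 1(b). In terms of the number of variables alone, our bounds place the worst-case excess between $(1-o(1))\log n$ and $2\log n+O(1)$.

## Appendix: The additive errors are necessary

We use many independent blocks, each with a rare configuration that cutting a wire tends to produce by accident. An explanation can either spend something on every block or protect the wires with shared information. Lemma 8 shows how much shared information is needed. Lemma 7 shows that the observed values of the other blocks cannot supply it at a significant discount.

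We write $\|\cdot\|$ for total variation distance. We use Pinsker's inequality $\|P-Q\|^2\le D(P\|Q)/2$ and the Hellinger bound $\sum(\sqrt P-\sqrt Q)^2\le D(P\|Q)$.

### A.1. The distribution

Let $N\ge3$ and $0<\gamma\le1$. Define $\mu(x,z,y)$ on $[N]^3$ to be proportional to $\gamma$ if $z\in\{x,y\}$, and to $1$ otherwise. The normalizing constant lies between $N(N-1)^2$ and $N^3$. The distribution is symmetric in $x$ and $y$, its one-dimensional marginals are uniform, and

$$
\min\mu\ge\frac{\gamma}{N^3},\qquad\mu(Y=Z)\le\gamma,\qquad\mu(Y=Z\,|\,X=Z)=\frac1N . \tag{8}
$$

A *block* consists of three observed variables, each with three coordinates in $[N]$. For $r=1,2,3$, the $r$th coordinates of the three variables form a copy of $\mu$ in which the $r$th variable holds $Z$. The three copies are independent. Thus, however the variables are ordered, one copy has its $Z$ in the middle.

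Let $P$ be the joint distribution of $g$ independent blocks. It is strictly positive. It is generated by a model with $3g$ nodes, $3g$ arrows and in-degrees at most two.

### A.2. Information about a copy of $\mu$

The following is an approximate tensorization inequality in the sense of [6]. We prove it directly, because we need a constant close to one that is uniform in $\gamma$.

**Lemma 7 (Almost exact tensorization).** *Let $N\ge64$ and $(X,Z,Y)\sim\mu$. Every further variable $F$ satisfies*

$$
I(X,Z,Y;F)\le\Big(1+\frac{64}N\Big)\big[I(X;F|Z,Y)+I(Z;F|X,Y)+I(Y;F|X,Z)\big].
$$

*Proof.* We first show that a pair $(A,B)$ with $P(a,b)\le(1+\beta)P(a)P(b)$, where $\beta>0$, satisfies

$$
I(A;F)\le I(A;F|B)+4\beta\,I(A,B;F). \tag{9}
$$

Write $P_{AB}=(1+\beta)P_A\otimes P_B-\beta\rho$. Then $\rho$ is a probability distribution with marginals $P_A$ and $P_B$. Let $\nu$ be the distribution of $(A,B)$ given a value of $F$. Put $f_1=\nu_A/P_A$, $f_2=\nu_B/P_B$ and $d=D(\nu_A\|P_A)+D(\nu_B\|P_B)$. By the Hellinger bound,

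$$
\begin{aligned}
\mathbb E_\rho f_1f_2&\ge2\,\mathbb E_\rho\sqrt{f_1f_2}-1=1-\mathbb E_\rho(\sqrt{f_1}-\sqrt{f_2})^2\\
&\ge1-2\,\mathbb E_\rho(\sqrt{f_1}-1)^2-2\,\mathbb E_\rho(\sqrt{f_2}-1)^2\ge1-2d .
\end{aligned}
$$

Thus $\mathbb E_Pf_1f_2\le1+2\beta d$. Jensen's inequality and data processing now give

$$
d-D(\nu\|P_{AB})=\mathbb E_\nu\log\frac{f_1f_2P_{AB}}{\nu}\le\log\mathbb E_Pf_1f_2\le2\beta d\le4\beta D(\nu\|P_{AB}).
$$

Averaging over $F$ proves (9).

For $\mu$ we have $\mu(x|z,y)\le1/(N-1)$ and $\mu(x)=1/N$. We also have $\mu(y|x,z)\le1/(N-1)$ and $\mu(y|x)\ge(N-2)/N^2$. Since $N^2/((N-1)(N-2))\le1+4/N$, inequality (9) applies with $\beta=4/N$ to the pair $(X,(Z,Y))$. It also applies to $(Z,Y)$ conditionally on each value of $X$.

Use it on the first two terms of

$$
I(X,Z,Y;F)=I(X;F)+I(Z;F|X)+I(Y;F|X,Z).
$$

This shows that $(1-32/N)\,I(X,Z,Y;F)$ is at most the bracket in the lemma. Finally, $(1-32/N)^{-1}\le1+64/N$. ∎

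### A.3. Cuts that go unnoticed

In the next lemma, $U$ will be the source of the cut wire and $B$ will contain the other inputs of its target.

**Lemma 8 (Probability of an unnoticed cut).** *Let $(X,Z,Y)\sim\mu$. Let $U,R,B$ be further variables such that $X$ is a function of $U$, and $Z$ and $R$ are functions of $B$. Suppose that each of*

$$
I(X;B|Z,Y),\quad I(Z;U,R|X,Y),\quad I(Y;U,B|X,Z),\quad I(U;B|R,X,Z,Y) \tag{10}
$$

*is at most $\lambda$. Let $w(u,b)\ge0$ be defined for all pairs $(u,b)$ and satisfy*

$$
P\big(Y=Z\,\big|\,w(U,B),X,Z\big)=w(U,B).
$$

*If $J\ge I(U;R)+2$ and $\varepsilon:=\sqrt{2\lambda N^3/\gamma}\le1/(48J)$, then*

$$
\sum_{u,b}P(u)P(b)\,w(u,b)\ge\frac{e^{-J}}{512N^2J^3}.
$$

*Proof.* Let $Q$ be $P$ conditioned on $X=Z=Y$. The common value is uniform under $Q$.

*Step 1: three approximations.* Let $\xi$ be one of $X,Z,Y$, let $\zeta$ be the other two, and suppose that $I(\xi;F|\zeta)\le\lambda$. By (8) and Pinsker's inequality, $\|P(F|\xi,\zeta)-P(F|\zeta)\|\le\varepsilon/2$ for all values of $(\xi,\zeta)$. So changing $\xi$ moves the conditional distribution of $F$ by at most $\varepsilon$.

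By the first and third bounds in (10), $P(B|X=Z=Y=a)$ is therefore within $2\varepsilon$ of $P(B|X=x,Z=a,Y=y)$ for all $x,y$. Hence it is within $2\varepsilon$ of $P(B|Z=a)$. The second and third bounds give the same statement for $(U,R)$, with $X=a$ held fixed. Averaging over $a$ yields

$$
\|Q_B-P_B\|\le2\varepsilon,\qquad\|Q_{UR}-P_{UR}\|\le2\varepsilon . \tag{11}
$$

Put $Q^*(u,b)=Q(b)Q(u|r,z)$, where $r$ and $z$ are determined by $b$. The fourth bound in (10) gives $D(Q_{UB}\|Q^*)=I_Q(U;B|R,Z)\le\lambda N^3/\gamma$. Thus

$$
\|Q_{UB}-Q^*\|\le\varepsilon. \tag{12}
$$

*Step 2: a good set of pairs.* Let $\theta=1/(4J)$. Each inequality below fails with at most the stated probability under $Q$.

| Inequality | Failure probability |
|---|---|
| $Q(u,b)\le2Q(b)Q(u,r)/Q(r,z)$ | $2\varepsilon$ |
| $Q(b)\le2P(b)$ | $4\varepsilon$ |
| $Q(u,r)\le2P(u,r)$ | $4\varepsilon$ |
| $Q(r,z)\ge\theta P(r)/N$ | $\theta$ |
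| $w(u,b)\ge\theta/N$ | $\theta$ |

The first three rows follow from (11) and (12), because any two distributions satisfy $\nu(\{\nu>2\nu'\})\le2\|\nu-\nu'\|$. The fourth follows by summing over the pairs $(r,z)$ that violate it. For the fifth, (8) and the hypothesis on $w$ give

$$
Q(w<\theta/N)=N\,\mathbb E\big[w\,\mathbf 1[w<\theta/N]\,\big|\,X=Z\big]\le\theta .
$$

We need one more inequality,

$$
P(u,r)\le e^JP(u)P(r). \tag{13}
$$

Under $P$, the negative part of $\log\frac{P(U,R)}{P(U)P(R)}$ has mean at most $1$. Its positive part therefore has mean at most $J-1$. By Markov's inequality, (13) has probability at least $1/J$ under $P$. By (11), it has probability at least $1/J-2\varepsilon$ under $Q$.

All six inequalities thus hold on a set of pairs whose probability under $Q$ is at least $1/J-12\varepsilon-2\theta\ge\theta$.

*Step 3: change of measure.* On this set, the first four rows and (13) give $Q(u,b)\le8Ne^JP(u)P(b)/\theta$. Using the fifth row and summing over the set, we obtain

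$$
\sum_{u,b}P(u)P(b)w(u,b)\ge\theta\cdot\frac{\theta}{8Ne^J}\cdot\frac\theta N=\frac{e^{-J}}{512N^2J^3}. \qquad ∎
$$

### A.4. Proof of Theorem 1(b)

Take any explanation of the distribution $P$ from A.1, and let $\Xi=\mathfrak T-\mathrm{DTC}(P)$ be its excess. Put $\kappa_k=I(V_k;V_{>k}|V_{<k},\mathbf X)$. By (5) and (6),

$$
\Xi=\sum_k\kappa_k+\sum_i\lambda_i+\sum_{k<l}\delta_{kl},
$$

and all terms are nonnegative. Fix a number $\lambda\ge\Xi/g$.

*Choosing a block.* If the carriers of a block are at positions $j_1<j_2<j_3$, charge to the block the terms $\kappa_{j_1}$, $\delta_{j_1j_3}$ and its three $\lambda_i$. No term is charged twice, so some block is charged at most $\lambda$. Fix this block.

Let $(X,Z,Y)$ be its copy of $\mu$ whose $Z$ is carried by $V_{j_2}$. By the symmetry of $\mu$, we may let $X$ be carried by $V_{j_1}$ and $Y$ by $V_{j_3}$. Let $O$ consist of all other observed coordinates, in this block and the others. It is independent of $(X,Z,Y)$. Set

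$$
U=V_{j_1},\qquad R=(V_{<j_1},O),\qquad B=(V_{[j_3-1]\setminus j_1},O).
$$

*The hypotheses of Lemma 8.* Let $X_i$ be the observed variable that contains $X$. Independence of $O$ and the chain rule give

$$
I(X;B|Z,Y)\le I(X;V_{-j_1}|O,Z,Y)\le\lambda_i\le\lambda .
$$

The second and third quantities in (10) are bounded in the same way, since $(U,R)$ is a function of $(V_{-j_2},O)$ and $(U,B)$ is a function of $(V_{-j_3},O)$. The fourth is at most $\kappa_{j_1}\le\lambda$.

Let $w(u,b)$ be the probability that the mechanism of $V_{j_3}$ produces $Y=Z$ from the inputs specified by $(u,b)$. This function does not use the component $O$ of $b$. We have $w(U,B)=P(Y=Z|V_{<j_3})$, and $V_{<j_3}$ determines $X$ and $Z$. So $w$ satisfies the hypothesis of Lemma 8.

The sum

$$
q=\sum_{u,b}P(u)P(b)w(u,b)
$$

is the probability of $Y=Z$ after cutting $j_1\to j_3$. This event is determined by $V_{[j_3]\setminus j_1}$. Data processing and the Hellinger bound give $(\sqrt q-\sqrt{\mu(Y=Z)})^2\le\delta_{j_1j_3}\le\lambda$. By (8), $q\le2\gamma+2\lambda$. Lemma 8 now shows that

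$$
\frac{e^{-J}}{512N^2J^3}\le2\gamma+2\lambda
\quad\text{whenever}\quad J\ge I(U;R)+2\ \text{ and }\ \sqrt{\frac{2\lambda N^3}{\gamma}}\le\frac1{48J}. \tag{14}
$$

*Bounding the shared information.* Assume $N\ge64$. Let $G_0$ consist of the nine coordinates of the chosen block, and let $G_1,G_2,\dots$ be the copies of $\mu$ in the other blocks. Then

$$
I(U;R)\le I(U;G_0)+\sum_{s\ge1}I(U;G_s|G_{<s})+I(U;V_{<j_1}|\mathbf X),
$$

where $G_{<s}$ includes $G_0$. The first term is at most $9\log N$. The last is at most $\mathrm{DTC}(\mathbf V|\mathbf X)$, by (5) with $U$ placed first.

Apply Lemma 7 to each $G_s$ with $F=(U,G_{<s})$. As the copies are independent, the middle sum is at most

$$
\Big(1+\frac{64}N\Big)\sum_{s\ge1}\ \sum_{\xi\in G_s}I(\xi;U\,|\,G_{<s},G_s\setminus\xi). \tag{15}
$$

We group these terms by observed variable. Let $X_i=(\xi_1,\xi_2,\xi_3)$ lie outside the chosen block, with $\xi_r\in G_{s_r}$ and $s_1<s_2<s_3$. The vector $(X_{-i},\xi_{<r})$ consists of $G_{<s_r}$, of $G_{s_r}\setminus\xi_r$, and of further coordinates that are independent of $G_{\le s_r}$. Conditioning on these further coordinates cannot decrease the term of $\xi_r$ in (15). So the three terms of $X_i$ sum to at most

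$$
\sum_{r=1}^3I(\xi_r;U|X_{-i},\xi_{<r})=I(X_i;U|X_{-i})\le\lambda_i ,
$$

where the last step uses that $U$ is not the carrier of $X_i$. Together with (6), this gives

$$
I(U;R)\le9\log N+\Big(1+\frac{64}N\Big)\Xi . \tag{16}
$$

*Choosing the parameters.* Let

$$
g=\lfloor m/3\rfloor,\qquad\ell=\log g,\qquad N=\lceil\ell\rceil,\qquad\gamma=\ell^7/g .
$$

For large $m$ we have $N\ge64$ and $\gamma\le1$. If $\Xi>\ell$, the required bound already holds. Otherwise take $\lambda=\ell/g$ and $J=\Xi+9\log N+66$.

By (16), $J\ge I(U;R)+2$. For large $m$ we also have $J\le2\ell$, while $\sqrt{2\lambda N^3/\gamma}=O(\ell^{-3/2})$. Thus (14) applies and gives

$$
e^{-J}\le512N^2J^3\cdot\frac{4\ell^7}{g}=O\Big(\frac{\ell^{12}}g\Big).
$$

Hence $\Xi\ge\ell-21\log\ell-O(1)$, with an absolute constant. For large $m$ this is at least $\log m-22\log\log m$. Neither $P$ nor the bound depends on the explanation, so the claim follows. ∎

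### A.5. Proof of Theorem 3(b)

Use the distribution from A.1 with $N=3$ and $g=n/3$. The derivation of (14) did not use Lemma 7, so it remains valid. In a plain explanation, $U$ has $27$ values. Hence $I(U;R)\le\log27<4$, and we may take $J=6$.

Let $c_0$ be the left-hand side of (14) for $N=3$ and $J=6$, and put $\gamma=c_0/8$. Choose $0<\lambda_0\le\gamma$ so small that $\sqrt{54\lambda_0/\gamma}\le1/288$. If $\Xi\le\lambda_0g$, then (14) with $\lambda=\lambda_0$ gives $c_0\le4\gamma=c_0/2$, a contradiction. Therefore $\Xi>\lambda_0n/3$. ∎
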